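\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\bA}{\mathbb{A}}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}

\begin{document}

\title{Convergence and Divergence of the Monolithic Multigrid W-cycle\\
for Stokes Problems with Rough Viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the monolithic multigrid W-cycle for
$\mathcal{Q}_k$-$\mathcal{Q}_{k-1}$ Taylor-Hood discretizations of the no-slip
Stokes problem on uniformly refined meshes of quadrilaterals or parallelepipeds.
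The cycle uses Galerkin coarse operators and $m$ steps of a symmetric inexact
Uzawa smoother, for instance of matrix-free Chebyshev-Jacobi type. The viscosity
is only assumed to be measurable and to lie between two positive constants.
We prove that the contraction numbers in a mesh-dependent energy norm tend to
zero as $m\to\infty$, uniformly in the level, if and only if an explicit
seminorm of the viscosity vanishes. Level-independent convergence for large $m$
persists if this seminorm is below a threshold depending on the contrast.
Boundedness alone is not enough. For $\mathcal{Q}_2$-$\mathcal{Q}_1$ elements on
a cube, there is a fixed contrast such that, for every sufficiently large $m$,
the W-cycle diverges on some level for some two-valued viscosity of this
contrast. A single such viscosity produces divergence for infinitely many $m$.
\end{abstract}

\section{Introduction}\label{sec:intro}

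The Stokes problem with variable viscosity,
\begin{equation}\label{eq:stokes}
 -\div(\mu\,\eps(u))+\nabla p=f,\quad \div u=0\ \text{ in }\Omega,
 \qquad u=0\ \text{ on }\partial\Omega,
\end{equation}
governs creeping flows of heterogeneous materials, as they occur in mantle
convection and in fluid-structure interaction. Here $\eps(u)$ is the symmetric
gradient of the velocity $u$, and $p$ is the pressure. The problem is well-posed
for every measurable viscosity with
\begin{equation}\label{eq:contrast}
 1\le\mu\le\kappa ,
\end{equation}
where the lower bound is a normalization and $\kappa$ is called the contrast.
Stable mixed finite elements turn \eqref{eq:stokes} into a linear system with
the symmetric indefinite matrix
\[
 \mathbf K=\begin{pmatrix}A&B^T\\ B&0\end{pmatrix}.
\]

Monolithic multigrid methods smooth and coarsen velocity and pressure together.
Their classical convergence theorem says that the contraction number of the
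W-cycle tends to zero, uniformly in the level, as the number $m$ of smoothing
steps grows. It goes back to Verf\"urth \cite{Ver} and has been proved for many
smoothers \cite{BS,SZ,DJRWZ} and for generalized Stokes problems \cite{Ols,Tak}.
Jodlbauer, Langer, Wick, and Zulehner \cite{JLWZ} obtained it for a completely
matrix-free method. These proofs use $H^2\times H^1$ regularity. Rough
viscosities are therefore not covered, although the formulation in \cite{JLWZ}
admits them. Brenner, Li, and Sung \cite{BLS} need only fractional regularity,
but their smoother contains an optimal preconditioner for the Laplacian.
Computations with discontinuous viscosities can be found in \cite{WK,AGCA}.

For symmetric positive definite problems, regularity is known to be inessential.
A Galerkin coarse-grid correction never increases the energy of the error, and
convergence estimates hold without regularity assumptions \cite{BPWX}. This
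theory carries over to saddle point problems if the discretely divergence-free
subspaces are nested and the smoother respects the constraint; see
\cite{Chen}, and also \cite{KM}. Taylor-Hood elements with Uzawa smoothers have
neither property. It is thus natural to ask for which viscosities the classical
theorem is true, and whether enough smoothing always yields convergence.

In this paper, we answer both questions for the method of \cite{JLWZ} with
Galerkin coarse operators. Let $\mu_\ell$ be the piecewise constant function of
cell averages of $\mu$ on the mesh $\cT_\ell$ of level $\ell$, and let
$\avg_\sigma$ denote the mean value over $\sigma$. We define
\begin{equation}\label{eq:omega}
 \omega(\mu)=\limsup_{n\to\infty}\omega_n,\qquad
 \omega_n^2=\sup_{j\ge0}\ \max_{\sigma\in\cT_j}\
 \avg_\sigma|\mu_{j+n+1}-\mu_{j+n}|^2 .
\end{equation}
The seminorm $\omega$ detects microstructure, that is, oscillations which fill a
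fixed portion of a region much larger than their wavelength. It vanishes for
functions of vanishing mean oscillation. It also vanishes if $\mu$ is uniformly
continuous on each part of a finite partition into Lipschitz subdomains, since
the interfaces meet only a fraction $O(2^{-n})$ of the cells of $\cT_{j+n}$ in
$\sigma$. The size and pattern of the jumps and their position relative to the
meshes play no role. Moreover, $\omega(\mu)\le\|\mu-\nu\|_{L^\infty}$ whenever
$\omega(\nu)=0$.

Theorem~\ref{thm:conv} states that the classical conclusion holds, in a
mesh-dependent energy norm, \emph{if and only if} $\omega(\mu)=0$. It also gives
level-independent convergence for large $m$ if $\omega(\mu)$ is small in terms of
$\kappa$. The key step is an explicit description of the norm halfway between
the two mesh-dependent norms of \cite{Ver}, valid for every $\mu$ with
\eqref{eq:contrast}.

Theorem~\ref{thm:div} states that, for $\mathcal Q_2$-$\mathcal Q_1$ elements in
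three dimensions, the W-cycle can diverge at a fixed contrast with arbitrarily
large $m$. The example is a stack of stiff plates, each one coarse cell thick.
The coarse pressure space lets such a plate stretch without becoming thinner,
whereas the fine pressure space does not. The stack is therefore almost $5/2$
times stiffer on the fine level, and the coarse-grid correction overshoots a
smooth error by this factor. That the factor $2$ is critical is familiar from
multigrid with non-inherited forms \cite{BPX}; see also \cite{Wong} for a recent
divergent V-cycle for cell-centered scalar schemes. In our example, all bilinear
forms are inherited, and the mismatch is created by the constraint.

Section~\ref{sec:disc} fixes the discretization. In Section~\ref{sec:mg}, we
describe the solver, state both theorems, and prove the first one.
Section~\ref{sec:ex} is devoted to the divergent example, and
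Section~\ref{sec:concl} lists what remains open. Two auxiliary estimates are
proved in the Appendix.

\section{Mixed Formulation and Discretization}\label{sec:disc}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz
polytope, not necessarily convex. We set $V=H^1_0(\Omega)^d$, $Q=L^2_0(\Omega)$,
$Z=\{v\in V:\div v=0\}$, and
\[
 a(u,v)=\int_\Omega\mu\,\eps(u):\eps(v),\qquad b(v,q)=-\int_\Omega q\div v,
\]
\[
 \cB((u,p),(v,q))=a(u,v)+b(v,p)+b(u,q).
\]
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and pairing,
$\|\cdot\|_{-1}$ for the norm of $V^*$, and $\|(u,p)\|_E=\|\nabla u\|+\|p\|$.

Let $\cT_0$ be a conforming mesh of convex quadrilaterals or of parallelepipeds
in which every cell has a vertex inside $\Omega$. Uniform refinement produces
meshes $\cT_\ell$ of size $h_\ell=2^{-\ell}h_0$. The nested spaces
$X_\ell=V_\ell\times Q_\ell\subset V\times Q$ are the continuous
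$\mathcal Q_k$-$\mathcal Q_{k-1}$ spaces, $k\ge2$. We often drop the index
$\ell$. The constants hidden in $\lesssim$ and $\sim$ may depend on $\cT_0$, $k$,
$\kappa$, and the constants in \eqref{eq:S2} below, but not on $\ell$, on $m$, or
otherwise on $\mu$. By \cite{Zul}, the two inf-sup conditions
\begin{equation}\label{eq:infsup}
 \sup_{v\in V_\ell}\frac{b(v,q)}{\|\nabla v\|}\gtrsim\|q\|,\qquad
 \sup_{v\in V_\ell}\frac{b(v,q)}{\|v\|}\gtrsim\|\nabla q\|
 \qquad\text{for all }q\in Q_\ell
\end{equation}
hold. Together with Korn's inequality, the first one makes $\cB$ uniformly stable
on $X_\ell$ in the norm $\|\cdot\|_E$. For $f\in V^*$, we define the discrete
solution $x_\ell(f)\in X_\ell$ by
\[
 \cB(x_\ell(f),(v,q))=(f,v)\qquad\text{for all }(v,q)\in X_\ell .
\]

Let $\div_\ell v$ be the $L^2$ projection of $\div v$ onto $Q_\ell$, and let
$Z_\ell=\{v\in V_\ell:\div_\ell v=0\}$. In general,
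$Z_{\ell-1}\not\subset Z_\ell$. With the discrete Neumann Laplacian $\Delta_\ell$
on $Q_\ell$, we put
\[
 [q]_s=h^s\|(-\Delta_\ell)^{s/2}q\|,\qquad -1\le s\le1 .
\]
Thus $[q]_0=\|q\|$, $[q]_1=h\|\nabla q\|$, and $[q]_t\lesssim[q]_s$ for $s\le t$.
The meshes are quasi-uniform, so the $L^2$ projections onto $V_\ell$ and
$Q_\ell$ are $H^1$-stable. In particular, $h[q]_{-1}$ is equivalent to the norm
of $q$ in $(H^1(\Omega)\cap Q)^*$. Integration by parts and approximation give
\begin{equation}\label{eq:neg}
 [\div_\ell v]_{-1}\le h^{-1}\|v\|\ \text{ for }v\in V,\qquad
 [g]_{-1}\lesssim\|g\|\ \text{ for }g\in Q_\ell,\ g\perp Q_{\ell-1}.
\end{equation}

\begin{Lemma}\label{lem:right}
There is a linear map $\Phi\colon Q_\ell\to V_\ell$ with $\div_\ell\Phi g=g$,
$\|\nabla\Phi g\|\lesssim[g]_0$, and $h^{-1}\|\Phi g\|\lesssim[g]_{-1}$.
\end{Lemma}

The proof is in the Appendix. By means of $v\mapsto v-\Phi\div_\ell v$, a field
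in $Z$ can be approximated in $H^1$ from $Z_\ell$ as well as from $V_\ell$, up to
a constant. Finally, Poincar\'e's inequality on each cell yields
\begin{equation}\label{eq:moment}
 \Big|\int_\Omega(\mu-\mu_i)F\Big|\lesssim
 h_i\sum_{\sigma\in\cT_i}\|\nabla F\|_{L^1(\sigma)}
\end{equation}
for every $F$ that is smooth on the cells of $\cT_i$.

\section{Monolithic Multigrid Solvers}\label{sec:mg}

\subsection{Multigrid Algorithm and Main Results}

The symmetric inexact Uzawa smoother of \cite{SZ,JLWZ} has the iteration operator
\[
 S=I-\hat{\mathbf K}^{-1}\mathbf K,\qquad
 \hat{\mathbf K}=\begin{pmatrix}\hat A&B^T\\ B&\tilde S-\hat S\end{pmatrix},
 \qquad \tilde S=B\hat A^{-1}B^T ,
\]
with symmetric positive definite $\hat A$ and $\hat S$. We identify matrices with
bilinear forms, and take pressures modulo constants. Throughout, we assume
\begin{gather}
 \hat A\ge A,\qquad \hat S\ge\tilde S,\label{eq:S1}\\
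 c_A^{-1}\diag(A)\le\hat A\le c_A\diag(A),\qquad
 \hat S(q,q)\sim\|q\|^2,\label{eq:S2}
\end{gather}
where $c_A$ is independent of $\ell$, $\mu$, and $\kappa$. Then
$\hat A(v,v)\sim h^{-2}\|v\|^2$, and \eqref{eq:infsup} gives
$\tilde S(q,q)\sim[q]_1^2$. For Theorem~\ref{thm:div}(ii), we also assume that
$\hat A$ and $\hat S$ depend continuously on $\mu\in L^1(\Omega)$ on each fixed
level.

The scaled Chebyshev-Jacobi matrices of \cite[Section 3.3]{JLWZ}, with any fixed
degrees, meet these requirements. They depend continuously on $\mu$ and are
scaled to satisfy \eqref{eq:S1}. Their inverses have the form
$\beta^{-1}s(\beta^{-1}D^{-1}M)D^{-1}$, where $M\in\{A,\tilde S\}$,
$\beta=\lambda_{\max}(D^{-1}M)$, and $s$ is a fixed polynomial that is positive on
$[0,1]$. Hence they are equivalent to $\beta D$. For $M=A$, we have $D=\diag(A)$,
and $\beta$ lies between $1$ and the number of velocity unknowns of a cell. For
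$M=\tilde S$, each of the three diagonal approximations $D$ in \cite{JLWZ} is
shown there to be equivalent to the pressure mass matrix. This is unaffected by
\eqref{eq:contrast}, and it implies $\beta\sim1$.

Let $R_\ell\colon X_\ell\to X_{\ell-1}$ be the Ritz projection with respect to
$\cB$, and let $C_\ell=I-R_\ell$. With $m$ pre- and $m$ post-smoothing steps, the
error propagation operators of the two-grid method and of the W-cycle are
\begin{equation}\label{eq:cycle}
 T_\ell=S_\ell^mC_\ell S_\ell^m,\qquad
 M_\ell=S_\ell^m\big(C_\ell+M_{\ell-1}^2R_\ell\big)S_\ell^m,\quad M_0=0 .
\end{equation}
We equip $X_\ell$ with the norm
$\|(u,p)\|_{0,\ell}^2=h^{-2}\|u\|^2+\|p\|^2$. Let $K_\ell$ be the self-adjoint
operator representing $\cB$ in the associated inner product, and set
\[
 \|x\|_{s,\ell}=\big\||K_\ell|^{s/2}x\big\|_{0,\ell},\qquad 0\le s\le2 .
\]
Then $\|x\|_2\lesssim\|x\|_1\lesssim\|x\|_0$ and
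\begin{equation}\label{eq:dual}
 \|x\|_2=\sup_{y\in X_\ell}\frac{\cB(x,y)}{\|y\|_0},\qquad
 \|x\|_1=\sup_{y\in X_\ell}\frac{\cB(x,y)}{\|y\|_1}.
\end{equation}
The classical analysis uses $s=0$ and $s=2$. We use $s=1$, and all operator norms
on the spaces $X_\ell$ refer to this choice unless stated otherwise. The spectral
radius is denoted by $\spr$.

\begin{Theorem}\label{thm:conv}
There are positive constants $\omega_*$, $\alpha$, and $c$ with
$c\,\omega_*^\alpha\le1/2$, depending only on $\cT_0$, $k$, $\kappa$, and the
constants in \eqref{eq:S2}, such that the following holds for every measurable
$\mu$ satisfying \eqref{eq:contrast}.
\begin{enumerate}
\item[(i)] If $\omega(\mu)\le\omega_*$, then
$\limsup_{m\to\infty}\sup_\ell\|M_\ell\|\le c\,\omega(\mu)^\alpha$.
\item[(ii)] We have $\lim_{m\to\infty}\sup_\ell\|M_\ell\|=0$ if and only if
$\omega(\mu)=0$.
\end{enumerate}
Both statements also hold for $T_\ell$.
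\end{Theorem}

\begin{Theorem}\label{thm:div}
Let $\Omega=(0,1)^3$, let $\cT_0$ consist of eight equal cubes, and let $k=2$.
For every $\lambda\in(1,3/2)$, there is a contrast $\kappa$, depending only on
$\lambda$ and $c_A$, with the following properties.
\begin{enumerate}
\item[(i)] For every sufficiently large $m$, there are a level $L$ and a
viscosity with values in $\{1,\kappa\}$, constant on the cells of $\cT_{L-1}$,
such that $\spr M_L>\lambda$.
\item[(ii)] There is one measurable viscosity with values in $\{1,\kappa\}$ such
that $\sup_\ell\spr M_\ell>\lambda$ for infinitely many $m$.
\end{enumerate}
Both statements also hold for the two-grid method.
\end{Theorem}

\subsection{The Energy Norm}

We abbreviate $|(u,p)|_\ell=\|\nabla u\|+h\|\nabla p\|$. An inverse inequality,
integration by parts, and the quasi-optimality of $R_\ell$ show that
\begin{equation}\label{eq:semi}
 \|x\|_2\lesssim|x|_\ell,\qquad \|C_\ell x\|_E\lesssim|x|_\ell .
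\end{equation}
We define $\sA\colon Z_\ell\to Z_\ell$ by $\hat A(\sA z,v)=a(z,v)$ for all
$v\in Z_\ell$. This operator is self-adjoint with respect to $\hat A$, and
$0<\sA\le I$.

\begin{Lemma}\label{lem:norm}
For all $x=(u,p)\in X_\ell$,
\[
 \|x\|_1\sim\|\nabla u\|+[\div_\ell u]_{-1/2}+[p]_{1/2}.
\]
\end{Lemma}

\begin{proof}
By \eqref{eq:semi} and Lemma~\ref{lem:right},
\[
 \|(0,p)\|_0=[p]_0,\quad \|(0,p)\|_2\lesssim[p]_1,\quad
 \|(\Phi g,0)\|_0\lesssim[g]_{-1},\quad \|(\Phi g,0)\|_2\lesssim[g]_0 .
\]
Interpolation between Hilbert scales gives
\begin{equation}\label{eq:pieces}
 \|(0,p)\|_1\lesssim[p]_{1/2},\qquad \|(\Phi g,0)\|_1\lesssim[g]_{-1/2}.
\end{equation}
For $z\in Z_\ell$, define $\pi z\in Q_\ell$ by $(\pi z,g)=a(z,\Phi g)$ for all
$g\in Q_\ell$. Then $\|\pi z\|\lesssim\|\nabla z\|$ and
\begin{equation}\label{eq:lift}
 \cB((z,\pi z),(v,q))=a(z,v-\Phi\div_\ell v)\qquad
 \text{for all }(v,q)\in X_\ell .
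\end{equation}
The field $v-\Phi\div_\ell v$ lies in $Z_\ell$, and its $L^2$ norm is
$\lesssim\|v\|$ by \eqref{eq:neg}. Hence
$\|(z,\pi z)\|_2\lesssim\|\sA z\|_{\hat A}$. We also have
$\|(z,\pi z)\|_0\lesssim\|z\|_{\hat A}$. Interpolation yields
$\|(z,\pi z)\|_1\lesssim\|\sA^{1/2}z\|_{\hat A}=a(z,z)^{1/2}$. Since
$\|(0,\pi z)\|_1\lesssim\|\pi z\|$, we obtain
\begin{equation}\label{eq:piecez}
 \|(z,0)\|_1\lesssim\|\nabla z\| .
\end{equation}
The upper bound follows from the splitting $u=z+\Phi\div_\ell u$.

For the lower bound, we use \eqref{eq:dual}, \eqref{eq:pieces}, and
\eqref{eq:piecez}. Testing with $(0,q)$ gives
$\|\div_\ell u\|\lesssim[\div_\ell u]_{-1/2}\lesssim\|x\|_1$. Testing with
$(z,0)$, where $z=u-\Phi\div_\ell u$, gives
$a(u,z)\lesssim\|x\|_1\|\nabla z\|$, and thus $\|\nabla u\|\lesssim\|x\|_1$.
Finally,
$(p,g)=a(u,\Phi g)-\cB(x,(\Phi g,0))\lesssim\|x\|_1[g]_{-1/2}$ for all
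$g\in Q_\ell$.
\end{proof}

The discrete divergence of the velocity of $C_\ell x$ is orthogonal to
$Q_{\ell-1}$, and that of $x_\ell(f)$ vanishes. Therefore
\begin{equation}\label{eq:basic}
 \|C_\ell x\|_1\lesssim\|C_\ell x\|_E,\qquad
 \|x_\ell(f)\|_1\lesssim\|f\|_{-1},\qquad \|x_\ell(f)\|_2\le h\|f\| .
\end{equation}
In particular, $i$ cycles with zero initial guess leave a velocity error
$\lesssim\|M_\ell\|^i\|f\|_{-1}$ in $H^1$.

\begin{Lemma}\label{lem:transfer}
The inclusion $X_{\ell-1}\to X_\ell$ and the projection $R_\ell$ have norms
$\lesssim1$.
\end{Lemma}

\begin{proof}
The inclusion $Q_{\ell-1}\to Q_\ell$ is uniformly bounded in $[\cdot]_s$ for
$s=\pm1$, and hence for $s=\pm1/2$. For $u\in V_{\ell-1}$, the difference
$\div_\ell u-\div_{\ell-1}u$ is orthogonal to $Q_{\ell-1}$, so its norm
$[\cdot]_{-1/2}$ is $\lesssim\|\nabla u\|$ by \eqref{eq:neg}. Now
Lemma~\ref{lem:norm} bounds the inclusion, and \eqref{eq:dual} bounds $R_\ell$.
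\end{proof}

\subsection{Weak Approximation Property}

Without $H^2$ regularity, the usual estimate $\|C_\ell x\|_0\lesssim\|x\|_2$ is
not available. We replace it by an estimate with an additional small term. The
proof compares $\mu$ with a Lipschitz viscosity that depends on the level. It
uses the following consequence of higher integrability, which is proved in the
Appendix.

\begin{Lemma}\label{lem:meyers}
There is an exponent $r\in(2,\infty)$, depending only on $\Omega$ and $\kappa$,
such that the following holds. Let $(u,p)$ solve \eqref{eq:stokes} with
$f\in L^2(\Omega)^d$ and any measurable viscosity between $1$ and $\kappa$. Then,
for all $w\in L^\infty(\Omega)$ and $j\ge0$,
\[
 \|w\nabla u\|\lesssim\max_{\sigma\in\cT_j}\big(\avg_\sigma|w|^r\big)^{1/r}\,
 \big(\|f\|_{-1}+h_j\|f\|\big).
\]
\end{Lemma}

We also use the shift theorem for viscosity $1$: for all sufficiently small
$\alpha>0$, the solution satisfies
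$\|u\|_{H^{1+\alpha}}+\|p\|_{H^\alpha}\lesssim\|f\|_{H^{\alpha-1}}$; see
\cite{Dau}. We fix such an $\alpha\le1/r$ and write $\omega=\omega(\mu)$.

\begin{Lemma}\label{lem:approx}
Let $n\ge1$ and $\delta_n=2^{-\alpha n}+(n\omega^2)^{1/r}$. There is a constant
$\gamma_n$, which depends on $\mu$ but not on $\ell$, such that
\[
 \|C_\ell x\|_1\lesssim\delta_n\|x\|_1+\gamma_n\|x\|_2\qquad
 \text{for all }\ell\ge1,\ x\in X_\ell .
\]
\end{Lemma}

\begin{proof}
Choose $N\ge2n$ such that $\omega_i^2\le\omega^2+2^{-n}/n$ for all $i\ge N-2n$,
and set $\gamma_n=2^N$. We first show that
\begin{equation}\label{eq:approxf}
 \|C_\ell x_\ell(f)\|_E\lesssim\delta_n\|f\|_{-1}+2^Nh\|f\|\qquad
 \text{for all }f\in L^2(\Omega)^d .
\end{equation}
For $\ell<N$, this follows from stability. So let $\ell\ge N$.

Let $\nu$ be a continuous $\mathcal Q_1$ function on $\cT_{\ell-n}$ whose value at
each vertex is the value of $\mu_{\ell-2n}$ on an adjacent cell. Then
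$1\le\nu\le\kappa$ and $h|\nabla\nu|\lesssim2^{-n}$. In each cell of
$\cT_{\ell-2n}$, we have $\nu=\mu_{\ell-2n}$ except on a fraction
$\lesssim2^{-n}$. Put $w=\mu_{\ell+n}-\nu$. On a cell $\sigma\in\cT_{\ell-N}$,
the $3n$ differences $\mu_{i+1}-\mu_i$ with $\ell-2n\le i<\ell+n$ are mutually
orthogonal. Since $|w|\le\kappa$, it follows that
\begin{equation}\label{eq:w}
 \avg_\sigma|w|^r\lesssim\avg_\sigma|w|^2\lesssim n\omega^2+2^{-n}.
\end{equation}

Let $\tilde x=(\tilde u,\tilde p)$ be the exact solution for the viscosity $\nu$
and the force $f$. Testing with $v/\nu$ shows that $(\tilde u,\tilde p/\nu)$
solves the problem with viscosity $1$, up to a constant in the pressure, for a
force $f'$ with
\[
 \|f'\|_{-1}\lesssim\|f\|_{-1},\qquad
 h\|f'\|\lesssim h\|f\|+2^{-n}\|f\|_{-1}.
\]
We apply the shift theorem and
$\|f'\|_{H^{\alpha-1}}\lesssim\|f'\|_{-1}^{1-\alpha}\|f'\|^\alpha$. For the
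Slobodeckij seminorm, we have
$|\tilde p|_{H^\alpha}\lesssim|\tilde p/\nu|_{H^\alpha}
+\|\nabla\nu\|_{L^\infty}^\alpha\|\tilde p\|$.
Hence some $y=(v,q)\in X_{\ell-1}$ satisfies
\[
 \|\tilde x-y\|_E\lesssim
 h^\alpha\big(\|\tilde u\|_{H^{1+\alpha}}+|\tilde p|_{H^\alpha}\big)
 \lesssim2^{-\alpha n}\big(\|f\|_{-1}+2^nh\|f\|\big).
\]
Let $\cB_\nu$ be the form with viscosity $\nu$. For $y'=(v',q')\in X_\ell$,
\[
 \cB(x_\ell(f)-y,y')=\cB_\nu(\tilde x-y,y')-\int w\,\eps(v):\eps(v')
 -\int(\mu-\mu_{\ell+n})\,\eps(v):\eps(v').
\]
By \eqref{eq:moment} and an inverse inequality, the last integral is
$\lesssim2^{-n}\|\nabla v\|\|\nabla v'\|$ in modulus. Stability now gives
\[
 \|x_\ell(f)-y\|_E\lesssim\|\tilde x-y\|_E+\|w\nabla\tilde u\|+2^{-n}\|f\|_{-1}.
\]
Since $C_\ell y=0$, estimate \eqref{eq:approxf} follows from \eqref{eq:w} and
Lemma~\ref{lem:meyers} with $j=\ell-N$.

Now let $x=(u,p)\in X_\ell$ be arbitrary. Put $g=\div_\ell u$, $z=u-\Phi g$, and
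$y=x-(z,\pi z)$. Then $\|g\|\le\|x\|_2$ and, for all $g'\in Q_\ell$,
\[
 (p-\pi z,g')=a(\Phi g,\Phi g')-\cB(x,(\Phi g',0))\lesssim\|x\|_2[g']_{-1}.
\]
Thus $|y|_\ell\lesssim\|x\|_2$. By \eqref{eq:lift}, we have
$(z,\pi z)=x_\ell(f)$ for some $f\in V_\ell$. The $H^1$ stability of the $L^2$
projection gives $\|f\|_{-1}\lesssim\|\nabla z\|\lesssim\|x\|_1$, and
\eqref{eq:semi} gives $h\|f\|=\|x-y\|_2\lesssim\|x\|_2$. We conclude by
\eqref{eq:semi}, \eqref{eq:basic}, and \eqref{eq:approxf}.
\end{proof}

\subsection{Smoothing Property and Convergence}

The case $(s,t)=(0,2)$ of the next lemma is the smoothing property of \cite{SZ}.
We give a direct proof, because we need the summed estimate as well.

\begin{Lemma}\label{lem:smooth}
For $m\ge0$ and $0\le s\le t\le2$,
\[
 \sum_{i\ge0}|S^ix|_\ell^2\lesssim\|x\|_0^2,\qquad
 \|S^mx\|_t\lesssim(m+1)^{-(t-s)/4}\|x\|_s,\qquad
 \|x-S^mx\|_1\lesssim m\|x\|_2 .
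\]
\end{Lemma}

\begin{proof}
Let $\mathbf D=\diag(\hat A,\hat S)$ and
$\mathbf N=\diag(\hat A-A,\hat S-\tilde S)\ge0$. Write $x=(u,p)$,
$Sx=(u',p')$, and $y=x-Sx=(v,q)$. The identity
$\mathbf KSx=(\hat{\mathbf K}-\mathbf K)y$ reads
\[
 Au'+B^Tp'=(\hat A-A)v,\qquad -Bu'=(\hat S-\tilde S)q .
\]
Testing with $Sx$ gives $\mathbf N(y,Sx)=a(u',u')$, and hence
\[
 \|x\|_{\mathbf N}^2=\|Sx\|_{\mathbf N}^2+2a(u',u')+\|y\|_{\mathbf N}^2 .
\]
The first equation and the Cauchy-Schwarz inequality for the splitting
$\hat A=(\hat A-A)+A$ yield
$\tilde S(p',p')=\|B^Tp'\|_{\hat A^{-1}}^2\le\|y\|_{\mathbf N}^2+a(u',u')$.
Therefore
\[
 \|Sx\|_{\mathbf D}^2\le\|x\|_{\mathbf N}^2
 =\|x\|_{\mathbf D}^2-a(u,u)-\tilde S(p,p).
\]
Since $\|\cdot\|_{\mathbf D}\sim\|\cdot\|_0$, this proves the summed estimate
and the case $(s,t)=(0,0)$. Next,
\[
 \hat{\mathbf K}=
 \begin{pmatrix}I&0\\ B\hat A^{-1}&I\end{pmatrix}
 \begin{pmatrix}\hat A&0\\0&-\hat S\end{pmatrix}
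 \begin{pmatrix}I&\hat A^{-1}B^T\\0&I\end{pmatrix}
\]
and $\tilde S\le\hat S$ imply
\begin{equation}\label{eq:IS}
 \|(I-S)x\|_{\mathbf D}\sim\|x\|_2 .
\end{equation}
The sequence $\|(I-S)S^ix\|_{\mathbf D}^2$ is non-increasing, and its sum is
$\lesssim\|x\|_0^2$ by \eqref{eq:semi}. This gives the cases $(2,2)$ and $(0,2)$,
and interpolation gives the others. The last estimate follows from
\eqref{eq:IS} by telescoping.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}(i)]
Lemmas~\ref{lem:approx} and \ref{lem:smooth} give
$\|T_\ell\|\lesssim\delta_n+\gamma_nm^{-1/4}$. If $0<\omega\le1/2$, the choice
$n=\lceil\log_2(1/\omega)\rceil$ yields $\delta_n\lesssim\omega^\alpha$. If
$\omega=0$, then $\delta_n\to0$. In both cases,
$\limsup_m\sup_\ell\|T_\ell\|\lesssim\omega^\alpha$. By \eqref{eq:cycle} and
Lemmas~\ref{lem:transfer} and \ref{lem:smooth},
\begin{equation}\label{eq:pert}
 \|M_\ell-T_\ell\|\le c_W\|M_{\ell-1}\|^2\qquad\text{with }c_W\lesssim1 .
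\end{equation}
If $t=\sup_\ell\|T_\ell\|\le1/(4c_W)$, induction shows that $\|M_\ell\|\le2t$ for
all $\ell$. It remains to take $\omega_*$ small enough.
\end{proof}

\subsection{Necessity of the Condition on the Viscosity}

A small two-grid operator forces consecutive levels to respond almost equally to
a smooth force. Microstructure makes fine levels softer than coarse ones by a
definite amount. We now turn this into a contradiction.

\begin{proof}[Proof of Theorem~\ref{thm:conv}(ii)]
Sufficiency is contained in (i). By \eqref{eq:pert}, it remains to rule out that
$\sup_\ell\|T_\ell\|\to0$ while $\omega>0$. Assume both. In this proof, constants
may depend on $\omega$.

\emph{Step 1: energies of consecutive levels.} Let
\[
 e_\ell(f)=\cB(x_\ell(f),x_\ell(f))=\max_{z\in Z_\ell}\big(2(f,z)-a(z,z)\big).
\]
For $x=x_\ell(f)$, we have $\cB(C_\ell x,x)=e_\ell(f)-e_{\ell-1}(f)$. As $S$ is
symmetric with respect to $\cB$, we also have
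$\cB(T_\ell x,x)=\cB(C_\ell S^mx,S^mx)$. By Lemma~\ref{lem:smooth}, these two
numbers differ by $\lesssim m\|x\|_1\|x\|_2$. In view of \eqref{eq:basic}, for
every $\delta>0$ there is a constant $\gamma(\delta)$ such that, for all $\ell$
and $f$,
\begin{equation}\label{eq:energies}
 |e_\ell(f)-e_{\ell-1}(f)|\le
 \|f\|_{-1}\big(\delta\|f\|_{-1}+\gamma(\delta)h_\ell\|f\|\big).
\end{equation}

\emph{Step 2: selection of a cell.} We claim that, for every $\eta>0$, every
sufficiently large $n$, and every $N\ge2n$, there are $\ell\ge N$ and
$\sigma\in\cT_{\ell-N}$ with
\begin{equation}\label{eq:select}
 \avg_\sigma|\mu_{\ell+1}-\mu_\ell|^2\ge\omega^2/4,\qquad
 \avg_\sigma|\mu_{\ell-n}-\bar\mu|^2\le\eta^2,\qquad
 \text{where }\bar\mu=\avg_\sigma\mu .
\end{equation}
By \eqref{eq:omega}, there are cells $\sigma_i\in\cT_{j_i}$ and levels $\ell_i$
with $\ell_i-j_i\to\infty$ and
$\avg_{\sigma_i}|\mu_{\ell_i+1}-\mu_{\ell_i}|^2\ge\omega^2/2$. Along a
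subsequence, $t_n=\lim_i\avg_{\sigma_i}\mu_{\ell_i-n}^2$ exists for every $n$.
The sequence $t_n$ is non-increasing, and so it converges. For large $n$ and any
$N\ge2n$, we therefore have
\[
 \lim_i\avg_{\sigma_i}|\mu_{\ell_i-n}-\mu_{\ell_i-N}|^2=t_n-t_N
 <\eta^2\omega^2/(4\kappa^2).
\]
Take $\ell=\ell_i$ with $i$ large. The cells of $\cT_{\ell-N}$ that satisfy the
first inequality in \eqref{eq:select} fill at least the fraction
$\omega^2/(4\kappa^2)$ of $\sigma_i$. One of them must satisfy the second
inequality. The constants below do not depend on $\eta$, $n$, or $N$.

\emph{Step 3: an oscillating field.} Let $h=h_\ell$. Let
$\sigma'\Subset\sigma''\Subset\sigma$ be concentric copies of $\sigma$ with
fixed ratios so close to $1$ that
$|\sigma\setminus\sigma'|\le\omega^2|\sigma|/(8\kappa^2)$. Put
$g=\mu_{\ell+1}-\mu_\ell$ on the cells of $\cT_\ell$ that meet $\sigma'$, and
$g=0$ elsewhere in $\mathbb R^d$. Then
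$\int\mu g=\|g\|^2\ge\omega^2|\sigma|/8$. The function $g$ has mean zero on the
cells of $\cT_\ell$ and is constant on those of $\cT_{\ell+1}$. Its Fourier
transform therefore satisfies
\[
 \int\big(|h\zeta|^{-2}+|h\zeta|^{1/2}\big)|\hat g(\zeta)|^2\,d\zeta
 \lesssim\|g\|^2 .
\]
Choose $\Gamma\in C_c^\infty(\mathbb R^d)$ such that
$|\zeta|^4\hat\Gamma(\zeta)$ is bounded by $2$ in modulus and is close to $1$ on
a large annulus. Then $\theta=h^{4-d}\Gamma(\cdot/h)*g$ satisfies
$\|\Delta^2\theta-g\|\le\omega\|g\|/(6\kappa)$, with $\Gamma$ independent of
$\ell$ and $\sigma$. For large $N$, the support of $\theta$ lies in $\sigma''$,
and
\[
 \int\mu\,\Delta^2\theta\ge\tfrac12\|g\|^2\gtrsim|\sigma|,\qquad
 \|\nabla^4\theta\|+h\|\nabla^5\theta\|\lesssim|\sigma|^{1/2}.
\]
For a symmetric trace-free matrix $\xi$, the field
$\psi_\xi=\Delta(\xi\nabla\theta)-\nabla\div(\xi\nabla\theta)$ is
divergence-free. The map $\theta\mapsto\xi:\eps(\psi_\xi)$ has the symbol
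$|\zeta|^2|\xi\zeta|^2-(\zeta\cdot\xi\zeta)^2$. Its sum over an orthonormal basis
of such matrices is $\frac{d-1}2|\zeta|^4$. Hence, for one basis element $\xi$,
the field $\psi=\psi_\xi$ satisfies $\int\mu\,\xi:\eps(\psi)\gtrsim|\sigma|$.

\emph{Step 4: comparison.} By cutting off a potential of the linear field with
gradient $\xi$, we find a divergence-free $\varphi\in C_c^\infty(\sigma)^d$ with
$\eps(\varphi)=\xi$ on $\sigma''$ and
$|\nabla\varphi|+2^Nh|\nabla^2\varphi|\lesssim1$. Let
$f=-\bar\mu\div\eps(\varphi)$. Then
\[
 \|f\|_{-1}+2^Nh\|f\|\lesssim|\sigma|^{1/2},\qquad (f,\psi)=0,\qquad
 a(\varphi,\psi)\gtrsim|\sigma| .
\]
For $v\in V_{\ell-2n}$, and also for $v=\varphi$, it follows from
\eqref{eq:moment} with $i=\ell-n$ and from \eqref{eq:select} that
\[
 |a(\varphi,v)-(f,v)|\lesssim(\eta+2^{-n})|\sigma|^{1/2}\|\nabla v\| .
\]
Consequently, $e_{\ell-2n}(f)\le a(\varphi,\varphi)+c(\eta+2^{-n})|\sigma|$. For
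$0<t\le1$, the field $\varphi-t\psi$ can be approximated from $Z_{\ell+n}$ with
an $H^1$ error $\lesssim2^{-n}|\sigma|^{1/2}$. Thus
\[
 e_{\ell+n}(f)\ge a(\varphi,\varphi)+2t\,a(\varphi,\psi)-t^2a(\psi,\psi)
 -c(\eta+2^{-n})|\sigma| .
\]
We fix $t$ small, then $\eta$ small, and then $n$ large, and obtain
$e_{\ell+n}(f)-e_{\ell-2n}(f)\gtrsim|\sigma|$. On the other hand, $3n$
applications of \eqref{eq:energies} bound this difference by
$c\,n(\delta+\gamma(\delta)2^{2n-N})|\sigma|$. Choosing first $\delta$ small and
then $N$ large gives a contradiction.
\end{proof}

\section{A Divergent W-cycle}\label{sec:ex}

We now work in the setting of Theorem~\ref{thm:div}, with $h_\ell$ the edge
length of the cells. We let $m$ and $L$ tend to infinity together, identify the
limit of the cycle on slowly varying velocities, and transfer an eigenvalue of
this limit back to $M_L$.

\subsection{Geometry and Parameters}

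Fix $\Lambda\ge1$, a power of two $P$, and $\tau>0$. Put $\kappa=1+\Lambda P$.
Let $\mu^0$ be a measurable background viscosity between $1$ and $\kappa$ that
equals $1$ on an open set $U\subset\Omega$. Let $G\subset U$ be a cell of one of
the meshes. Given a large $m$, we define $L$ and $H$ by
\begin{equation}\label{eq:L}
 \tau/4<mh_L^2\le\tau,\qquad H=h_{L-1}.
\end{equation}
We insert plates of thickness $H$ and period $PH$ into $G$:
\begin{equation}\label{eq:plates}
 \mu(x)=\kappa\ \text{ if }x\in G\text{ and }x_3/H\in(0,1)+P\mathbb Z,
 \qquad \mu(x)=\mu^0(x)\ \text{ otherwise}.
\end{equation}
The level $\ell=L-j$ is said to have depth $j$. Limits $m\to\infty$ are taken
with the depth and all of the above data fixed.

\subsection{Effective Viscosities of the Levels}

In the variable $y=x_3/H$, the mesh of depth $j$ has width $2^{j-1}$. The mesh
and the layered viscosity have the common period $\max(P,2^{j-1})$. Let
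$\langle\cdot\rangle$ be the mean over this period, and let $\odot$ be the
symmetric tensor product. On symmetric trace-free matrices $\xi$, we define a
symmetric operator $\bA_j$ by
\begin{equation}\label{eq:cell}
 \bA_j\xi:\xi=\min_w\big\langle\mu\,|\xi+w'\odot e_3|^2\big\rangle .
\end{equation}
Here $w(y)\in\mathbb R^3$ is periodic, continuous, and piecewise quadratic, and
$\langle w_3'q\rangle=0$ is required for all periodic continuous piecewise linear
$q$. By periodicity, this means that $w_3'$ is orthogonal to every hat function
on the line.

Let $w_\xi$ be the minimizer with mean zero, let $r_\xi$ be the Lagrange
multiplier, and put
\[
 \Sigma_\xi=\mu\,(\xi+w_\xi'\odot e_3)-r_\xi I .
\]
Then $\langle\Sigma_\xi e_3\cdot w'\rangle=0$ for all periodic continuous
piecewise quadratic $w$. We fix the additive constant in $r_\xi$ so that
$\langle\Sigma_\xi\rangle$ is trace-free. Then all these quantities are linear in
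$\xi$, and $\langle\Sigma_\xi\rangle=\bA_j\xi$. We write $\xi^\parallel$ for the
upper left $2\times2$ block of $\xi$.

\begin{Lemma}\label{lem:cell}
For all $j$ and $P$, we have $|\xi|^2\le\bA_j\xi:\xi\le(1+\Lambda)|\xi|^2$. For
fixed $j$ and $\Lambda$,
\[
 \lim_{P\to\infty}\bA_j\xi:\xi=|\xi|^2+\Lambda|\xi^\parallel|^2+
 \begin{cases}\frac34\Lambda\,\xi_{33}^2&\text{if }j=0,\\
 0&\text{if }j\ge1.\end{cases}
\]
\end{Lemma}

\begin{proof}
The bounds follow from Jensen's inequality and from the choice $w=0$, since
$\langle\mu\rangle=1+\Lambda$. For large $P$, the functional in \eqref{eq:cell}
equals
\[
 |\xi|^2+\langle|w'\odot e_3|^2\rangle
 +\Lambda\int_0^1|\xi+w'\odot e_3|^2\,dy .
\]
The block $\xi^\parallel$ is not affected by $w$. For $j=0$, the hat function
$\phi$ at $y=1/2$ is supported in the plate, with $\int\phi=1/2$ and
$\int\phi^2=1/3$. The constraint gives $\int_0^1(\xi_{33}+w_3')\phi=\xi_{33}/2$,
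and hence $\int_0^1(\xi_{33}+w_3')^2\ge\frac34\xi_{33}^2$. So the asserted limits
are lower bounds.

Conversely, on the cell or the two cells covering the plate, we take
$w_i'=-2\xi_{i3}$ for $i=1,2$. There we also take $w_3'=-\xi_{33}$ if $j\ge1$,
and $w_3'=-\xi_{33}(1-\frac32\phi)$ if $j=0$. The latter function is orthogonal
to $\phi$. On each of the two neighboring cells, let $t\in[0,1]$ be the scaled
distance from the covering cells. The function $3t-2$ is orthogonal to $t$, but
not to $1-t$ or to $1$. Suitable multiples of it make $w_3'$ orthogonal to all
hat functions and give $w_1'$ and $w_2'$ mean zero. We set $w'=0$ on the rest of
the period. This $w$ is admissible, attains the lower bound on the plate, and
satisfies $\langle|w'|^2\rangle\le c\,2^j|\xi|^2/P$.
\end{proof}

For $\xi=\diag(\frac12,\frac12,-1)$, the coefficient of $\Lambda$ is $5/4$ at
depth $0$ and $1/2$ at depth $1$. This is the source of the divergence.

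\subsection{The Limit Cycle}

For $z\in Z$ and $v\in V$, let
\[
 a_j(z,v)=\int_{\Omega\setminus G}\mu^0\eps(z):\eps(v)
 +\int_G\bA_j\eps(z):\eps(v),\qquad J_jz=x_{L-j}(a_j(z,\cdot)).
\]
The maps $J_j\colon Z\to X_{L-j}$ are bounded uniformly in $m$ by
\eqref{eq:basic}. We define $\cR_j\colon Z\to Z$ by
$a_{j+1}(\cR_jz,v)=a_j(z,v)$ for all $v\in Z$.

On the level $\ell=L-j$, let $\Pi$ be the $L^2$ projection onto $V_\ell$, and
define $W$ on $L^2(\Omega)^3$ by $(Wv,v')=h^2\hat A(\Pi v,\Pi v')$. These
operators are uniformly bounded. Every sequence $m\to\infty$ therefore has a
subsequence along which, for every $j$,
\begin{equation}\label{eq:subseq}
 mh_{L-j}^2\to\tau_j\in[4^{j-1}\tau,4^j\tau],\qquad
 W\to W_j\ \text{ in the weak operator topology}.
\end{equation}
We work along such a subsequence. With $c$ depending only on $c_A$, we have
\begin{equation}\label{eq:W}
 (W_jv,v)\ge c^{-1}\|v\|^2\ \text{ for all }v,\qquad
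 (W_jv,v)\le c(1+\Lambda)\|v\|^2\ \text{ if }v=0\text{ outside }U .
\end{equation}
The first bound follows from \eqref{eq:S2} and $\mu\ge1$. For the second, it
suffices to take $v\in C_c^\infty(U)^3$ and to replace $\Pi v$ by the nodal
interpolant. By \eqref{eq:S2}, the resulting value is at most
$c\sum_{\sigma\in\cT_\ell}\max_\sigma|v|^2\int_\sigma\mu$, and the weak limit of
$\mu$ is at most $1+\Lambda$ in $U$.

The eigenproblem
\begin{equation}\label{eq:eig}
 a_j(z,v)=\vartheta\,(W_jz,v)\qquad\text{for all }v\in Z
\end{equation}
has an $a_j$-orthogonal basis of eigenfunctions in $Z$, with positive eigenvalues
tending to infinity. Let $\cS_j$ multiply each eigenfunction by
$e^{-\tau_j\vartheta}$. This operator is compact, and it is a self-adjoint
contraction with respect to $a_j$. For sequences in $X_\ell$, we write
$x\approx y$ if $\|x-y\|_{1,\ell}\to0$ as $m\to\infty$.

\begin{Lemma}\label{lem:limit}
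Let $z\in Z$, $j\ge0$, and $\ell=L-j$.
\begin{enumerate}
\item[(a)] The velocity of $J_jz$ converges to $z$ in $L^2$, and
$S_\ell^mJ_{j+1}z\approx S_\ell^mJ_jz$.
\item[(b)] If $f\in V^*$ agrees with $a_j(z,\cdot)$ on $Z$, then
$x_\ell(f)\approx J_jz$. In particular, $R_\ell J_jz\approx J_{j+1}\cR_jz$.
\item[(c)] $S_\ell^mJ_jz\approx J_j\cS_jz$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) We use a discrete version of the correctors of periodic homogenization
\cite{BLP}. By uniform boundedness and density, we may assume that $z$ is smooth
with compact support. Let $\chi\in C_c^\infty(G)$, $\Xi=\chi\eps(z)$, and
$\delta=\|(1-\chi)\eps(z)\|_{L^2(G)}$. Let $y_j=(v_j,q_j)\in X_\ell$ be the nodal
interpolant of
\[
 \big(z(x)+Hw_{\Xi(x)}(x_3/H),\ r_{\Xi(x)}(x_3/H)\big),
\]
with the mean of the pressure removed. For constant $\Xi$, the two correctors are
finite element functions. Hence, uniformly in $\Omega$,
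\[
 v_j=z+O(H),\qquad \eps(v_j)=\eps(z)+w_\Xi'\odot e_3+O(H),\qquad
 q_j=r_\Xi+\text{const}+O(H).
\]
For $(v,q)\in X_\ell$ with $\|(v,q)\|_E\le1$, we obtain
\[
 \cB(y_j-J_jz,(v,q))=\int_G\big(\Sigma_\Xi-\langle\Sigma_\Xi\rangle\big):\nabla v
 -\int_G(w_\Xi')_3\,q+O(\delta)\|\nabla v\|+O(H),
\]
where the constant in $O(\delta)$ does not depend on $\chi$.

Both integrals are $O(H)$. Indeed, each entry of
$\Sigma_\Xi-\langle\Sigma_\Xi\rangle$ is a finite sum of terms
$\zeta(x)\Theta'(x_3)$ with $\zeta\in C_c^\infty(G)$ and $\Theta=O(H)$. For the
columns $i=1,2$, we use
\[
 \int\zeta\,\Theta'\,\partial_iv
 =\int\Theta\,(\partial_i\zeta\,\partial_3v-\partial_3\zeta\,\partial_iv).
\]
The third column of $\Sigma_\xi-\langle\Sigma_\xi\rangle$ is orthogonal to linear
functions on each mesh interval, and $\partial_3v$ is linear in $x_3$ there. So
we gain a factor $H$ by freezing $\Xi$ on each cell. For the second integral, we
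expand $q$ in hat functions of $x_3$. We freeze $\Xi$ with respect to $x_3$ on the
support of each hat function and use the constraint on $w_\xi$.

It follows that $\limsup\|y_j-J_jz\|_E\lesssim\delta$ and
$\|\div_\ell v_j\|\to0$. Moreover,
$[\div_\ell v_j]_{-1}\le h^{-1}\|v_j-z\|$ is bounded, so that
$[\div_\ell v_j]_{-1/2}\to0$. Lemma~\ref{lem:norm} gives
$\limsup\|y_j-J_jz\|_1\lesssim\delta$. Since $\|y_j-y_{j+1}\|_{0,\ell}$ is
bounded, Lemma~\ref{lem:smooth} gives
$\|S^m(y_j-y_{j+1})\|_1=O(m^{-1/4})$. As $\delta$ can be made arbitrarily small,
both claims follow.

(b) We have $f-a_j(z,\cdot)=\nabla q$ for some $q\in Q$, and we must show that
$x_\ell(\nabla q)\approx0$. By density, we may assume $q\in H^1(\Omega)$. If
$q_\ell$ is the $L^2$ projection of $q$ onto $Q_\ell$, then
$x_\ell(\nabla q)=(0,q_\ell)+x_\ell(\nabla(q-q_\ell))$. The norms of these two
terms are $O(h^{1/2})$ and $O(h)$. For the second claim, we apply the first one
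at depth $j+1$ and use $R_\ell x_\ell(f)=x_{\ell-1}(f)$.

(c) For $v\in Z_\ell$, write $Yv=x_\ell(Wv)=(u(v),p(v))$. Then
$\|Yv\|_1+\|p(v)\|\lesssim\|v\|$ and $u(v)=h^2\sA^{-1}v$. Since $Bv=0$, we have
$\mathbf KYv=(h^2\hat Av,0)=\hat{\mathbf K}(h^2v,0)$. Therefore
\[
 SYv=Yv-(u(\sA v),0)=Y(I-\sA)v+(0,p(\sA v)),
\]
and by induction
\[
 S^mYv=Y(I-\sA)^mv+\sum_{i=0}^{m-1}S^{m-1-i}\big(0,p(\sA(I-\sA)^iv)\big).
\]
From $0<\sA\le I$, we get $\|\sA(I-\sA)^iv\|\lesssim\|v\|/(i+1)$. By
Lemma~\ref{lem:smooth} with $(s,t)=(0,1)$, the norm $\|\cdot\|_1$ of the sum is
\[
 \lesssim\|v\|\sum_{i=0}^{m-1}(m-i)^{-1/4}(i+1)^{-1}
 \lesssim m^{-1/4}\log(m+1)\,\|v\| .
\]
It suffices to prove (c) for an eigenfunction $z$ of \eqref{eq:eig}. Choose
$v\in Z_\ell$ with $v\to z$ in $H^1$. Then $Wv\to W_jz$ weakly in $L^2$, and thus
strongly in $V^*$. By (b), $\vartheta Yv\approx J_jz$. Comparing velocities and
using (a), we find $\|v-\vartheta h^2\sA^{-1}v\|\to0$. So the spectral measure of
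$v$ for the operator $h^{-2}\sA$, in the inner product $h^2\hat A$, concentrates
at $\vartheta$. Since $0\le(I-\sA)^m\le I$ and $mh^2\to\tau_j$, we conclude that
$\|(I-\sA)^mv-e^{-\tau_j\vartheta}v\|\to0$. Hence
$S^mYv\approx e^{-\tau_j\vartheta}Yv$.
\end{proof}

For $N\ge1$, let $M_\ell^N$ be the W-cycle operator with an exact solve on level
$L-N$. In particular, $M_L^1=T_L$. Its limit counterpart on $Z$ is defined by
\begin{equation}\label{eq:limitcycle}
 \cM_N=0,\qquad
 \cM_j=\cS_j\big(I-\cR_j+\cM_{j+1}^2\cR_j\big)\cS_j\quad\text{for }0\le j<N .
\end{equation}
For fixed $N$, the operators $M_\ell^N$ are bounded uniformly in $m$.
Lemma~\ref{lem:limit} and downward induction in $j$ therefore give
\begin{equation}\label{eq:inter}
 M_L^NJ_0z\approx J_0\cM_0z\qquad\text{for every }z\in Z .
\end{equation}
Each $\cM_j$ is compact and self-adjoint with respect to $a_j$, and
$\|\cM_j\|$ denotes the corresponding norm. With $y=\cS_jv$, we have
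\begin{equation}\label{eq:form}
 a_j(\cM_jv,v)=a_j(y-\cR_jy,y)+a_{j+1}(\cM_{j+1}\cR_jy,\cM_{j+1}\cR_jy).
\end{equation}

\subsection{Choice of the Parameters}

\begin{Lemma}\label{lem:param}
Let $1<\lambda<3/2$. There are $\lambda'>\lambda$, $\Lambda$, $P$, $t>0$, and
$K\in\mathbb N$, depending only on $\lambda$ and $c_A$, with the following
property. Let $G$ have edge length $\rho$, let the concentric ball of radius
$2^K\rho$ lie in $U$, and let $\tau=t\rho^2$. Then, for every subsequence
\eqref{eq:subseq} and every $N\ge1$, the operator $\cM_0$ has an eigenvalue
$\le-\lambda'$.
\end{Lemma}

\begin{proof}
In this proof, $C$ may depend on $\Lambda$ and $c_A$, but not on $P$, $G$,
$\mu^0$, or $j$.

\emph{Step 1: the test field and $\Lambda$.} By scaling a fixed smooth field, we
obtain $z\in Z$ with $\eps(z)=\diag(\frac12,\frac12,-1)$ on $G$ and with support
in the concentric ball of radius $2\rho$. The number $c_1=\|\eps(z)\|^2/|G|$ is
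an absolute constant. By Lemma~\ref{lem:cell},
\[
 \lim_{P\to\infty}\frac{a_0(z,z)}{a_1(z,z)}
 =\beta:=\frac{c_1+5\Lambda/4}{c_1+\Lambda/2}.
\]
We fix $\Lambda$ such that $\beta>1+\lambda$. Then we fix
$0<\eta\le1/(4+4\Lambda)$ such that
\[
 \lambda':=(1-4\eta^2)(1-\eta)^2(\beta-\eta)-1>\lambda .
\]
We require $P$ to be so large that $a_0(z,z)\ge(\beta-\eta)a_1(z,z)$.

\emph{Step 2: the finest smoother and $t$.} Let $e=z-\cS_0z$. Expansion in
eigenfunctions gives $a_0(e,e)\le a_0(z,z)$ and $(W_0e,e)\le\tau a_0(z,z)$. By
\eqref{eq:W},
\[
 \|\eps(e)\|\le C|G|^{1/2},\qquad \|e\|\le Ct^{1/2}\rho\,|G|^{1/2}.
\]
Write $a_0(z,e)=\int\Sigma:\eps(e)$, where $\Sigma=\bA_0\eps(z)$ in $G$ and
$\Sigma=\eps(z)$ elsewhere. After rescaling $G$ to unit size, $\Sigma$ converges
in $L^2$ to a fixed field as $P\to\infty$. We approximate this field in $L^2$ by
a smooth one and integrate the smooth part by parts. For every $\delta>0$ and all
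large $P$, this gives $|a_0(z,e)|\le(\delta+C_\delta t^{1/2})|G|$. We can
therefore fix $t$ such that, for all large $P$,
\begin{equation}\label{eq:top}
 a_0(\cS_0z,z)\ge(1-\eta)\,a_0(z,z).
\end{equation}

\emph{Step 3: the deep levels and $K$.} Let $a_j(v,v)=1$ and $y=\cS_jv$. By
expansion in eigenfunctions and \eqref{eq:W}, every $\varphi\in Z$ that vanishes
outside $U$ satisfies
\[
 a_j(y,\varphi)\le\tau_j^{-1/2}(W_j\varphi,\varphi)^{1/2}
 \le C\tau_j^{-1/2}\|\varphi\| .
\]
Consider the $K$ concentric annuli with radii $2^i\rho$ and $2^{i+1}\rho$,
$0\le i<K$. On one of them, the integral of $|\eps(y)|^2$ is at most $1/K$. We
subtract from $y$ the rigid motion provided by Korn's inequality on this annulus,
cut off across the annulus, and remove the resulting divergence there by a right
inverse of $\div$. The constants of these operations are invariant under
scaling. We obtain $\varphi\in Z$ with $\eps(\varphi)=\eps(y)$ in the inner ball,
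$\varphi=0$ outside the outer ball, and $\int|\eps(\varphi)|^2\le C/K$ on the
annulus. Since $\|\varphi\|\le C2^K\rho$,
\[
 \|\eps(y)\|_{L^2(G)}^2\le a_j(y,\varphi)+C/K
 \le C\big(2^{K-j}t^{-1/2}+1/K\big).
\]
Now $a_{j+1}(y-\cR_jy,\cdot)=(a_{j+1}-a_j)(y,\cdot)$. The two forms differ only
on $G$ and are equivalent with the factor $1+\Lambda$. Hence
\begin{equation}\label{eq:twogridlimit}
 |a_j(y-\cR_jy,y)|\le C\,|\bA_{j+1}-\bA_j|\,\|\eps(y)\|_{L^2(G)}.
\end{equation}
Since $|\bA_{j+1}-\bA_j|\le\Lambda$, we can fix first $K$ and then $n$,
independently of $P$, such that the right-hand side is at most $\eta$ for all
$j\ge n$.

\emph{Step 4: the intermediate levels and $P$.} For $1\le j<n$,
Lemma~\ref{lem:cell} shows that $\bA_{j+1}-\bA_j\to0$ as $P\to\infty$. We fix $P$
so large that the requirements of Steps 1 and 2 are met and that the right-hand
side of \eqref{eq:twogridlimit} is at most $\eta$ for these $j$ as well. We have
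$a_{j+1}(\cR_jy,\cR_jy)\le(1+\Lambda)a_j(y,y)$. So \eqref{eq:form} yields
\[
 \|\cM_j\|\le\eta+(1+\Lambda)\|\cM_{j+1}\|^2\qquad\text{for }1\le j<N ,
\]
and induction gives $\|\cM_1\|\le2\eta$.

\emph{Step 5: the finest level.} Let $y=\cS_0z$. The Cauchy-Schwarz inequality
and \eqref{eq:top} give
\[
 a_0(\cR_0y,y)=a_1(\cR_0y,\cR_0y)\ge\frac{a_0(y,z)^2}{a_1(z,z)}
 \ge(1-\eta)^2(\beta-\eta)\,a_0(z,z).
\]
By \eqref{eq:form},
\[
 a_0(\cM_0z,z)\le a_0(y,y)-(1-4\eta^2)\,a_1(\cR_0y,\cR_0y)
 \le-\lambda'a_0(z,z).
\]
The claim follows, since $\cM_0$ is compact and self-adjoint.
\end{proof}

\subsection{Divergence of the Discrete Cycle}

The operator $M_L$ need not be normal. An approximate eigenvector alone therefore
says nothing about its spectrum, and we need the following compactness property.

\begin{Lemma}\label{lem:compact}
We have $\|S_\ell^m\|^2\lesssim(mh_\ell^2)^{-1}$. If $d=3$ and
$mh_\ell^2\ge\tau/4$, then the Schatten $6$-norm of $S_\ell^m$ with respect to
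$\|\cdot\|_{1,\ell}$ is bounded independently of $m$ and $\ell$.
\end{Lemma}

\begin{proof}
Since $S$ is power-bounded,
$m\|S^mx\|_0^2\lesssim\sum_{i<m}\|S^ix\|_0^2$. Poincar\'e's inequality gives
$\|y\|_0\lesssim h^{-1}|y|_\ell$. Together with Lemma~\ref{lem:smooth}, this
proves the first claim in the norm $\|\cdot\|_0$.

For $n\le\ell$, let $\Pi_n$ be the componentwise $L^2$ projection onto $X_n$.
Then $\|y-\Pi_ny\|_0\lesssim(h_n/h)|y|_\ell$, and thus
\[
 \|S^mx\|_0^2\lesssim\frac{h_n^2}{mh^2}\|x\|_0^2
 +\frac1m\sum_{i<m}\|\Pi_nS^ix\|_0^2 .
\]
The last term is a quadratic form in $x$ with trace
$\lesssim\dim X_n\lesssim h_n^{-3}$. So the $i$-th singular value $s_i$ of $S^m$
satisfies $s_i^2\lesssim h_n^2/\tau+h_n^{-3}/i$. The choice $h_n\sim i^{-1/5}$
gives $s_i=O(i^{-1/5})$, which proves the second claim in the norm
$\|\cdot\|_0$.

Both claims carry over to $\|\cdot\|_2$ by \eqref{eq:IS}, because $I-S$ commutes
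with $S$. They follow for $\|\cdot\|_1$ from the three lines theorem, applied to
$|K_\ell|^\zeta S^m|K_\ell|^{-\zeta}$ on $0\le\operatorname{Re}\zeta\le1$.
\end{proof}

We combine this with the resolvent estimate of \cite{Ban}. If an operator $M$ on
a Hilbert space has Schatten $6$-norm at most $\gamma$, and $\zeta$ has distance
at least $\delta>0$ from its spectrum, then
\begin{equation}\label{eq:resolvent}
 \|(M-\zeta)^{-1}\|\le\delta^{-1}\exp\big(c\,(1+\gamma^6\delta^{-6})\big)
\end{equation}
with an absolute constant $c$.

\begin{proof}[Proof of Theorem~\ref{thm:div}]
We take the parameters of Lemma~\ref{lem:param} and $\kappa=1+\Lambda P$. Given
$\mu^0$ and $U$, the cube $G$ can be chosen arbitrarily small. We claim that, for
every admissible $G$, the viscosity \eqref{eq:plates} satisfies
\begin{equation}\label{eq:claim}
 \spr M_L>\lambda\qquad\text{for all sufficiently large }m .
\end{equation}

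By \eqref{eq:L} and Lemma~\ref{lem:compact}, we have
$\|S_{L-j}^m\|^2\lesssim4^{-j}/\tau$. So there is a depth $j_0$, independent of
$m$, from which on the map $Y\mapsto S^m(C_\ell+Y^2R_\ell)S^m$ sends the unit
ball into the unit ball with Lipschitz constant at most $1/2$. The remaining
$j_0$ maps are bounded and Lipschitz continuous on bounded sets, uniformly in
$m$. Consequently, $\|M_{L-1}\|$ is bounded, and
\[
 \|M_L-M_L^N\|\le c\,2^{-N}\qquad\text{for }j_0\le N\le L ,
\]
with $c$ independent of $m$ and $N$. By Lemma~\ref{lem:compact} and
\eqref{eq:cycle}, the Schatten $6$-norms of $M_L$ are bounded as well.

Suppose that $\spr M_L\le\lambda$ along a sequence $m\to\infty$. By
\eqref{eq:resolvent}, there is a constant $c_*$ such that
$\|(M_L-\zeta)^{-1}\|\le c_*$ for all these $m$ and all $\zeta\le-\lambda'$. We
pass to a subsequence \eqref{eq:subseq} and fix $N\ge j_0$ with
$c\,2^{-N}\le1/(2c_*)$. Lemma~\ref{lem:param} provides $z\ne0$ and
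$\zeta\le-\lambda'$ with $\cM_0z=\zeta z$. By \eqref{eq:inter},
\[
 \|J_0z\|_1\le c_*\|(M_L-\zeta)J_0z\|_1\le\tfrac12\|J_0z\|_1+o(1).
\]
Thus $\|J_0z\|_1\to0$. This contradicts Lemmas~\ref{lem:norm} and
\ref{lem:limit}(a), and so \eqref{eq:claim} holds. For $T_L=M_L^1$, the same
argument applies with $N=1$ and without truncation error.

Statement (i) is the case $\mu^0=1$. For (ii), we choose pairwise disjoint
non-empty open sets $U_1,U_2,\ldots$ in $\Omega$ and start from $\mu^{(0)}=1$. In
the $i$-th step, we apply \eqref{eq:claim} with the background $\mu^{(i-1)}$ and
a cube $G_i\subset U_i$. This gives $m_i>m_{i-1}$, a level $L_i$, and a viscosity
$\mu^{(i)}$ with values in $\{1,\kappa\}$ such that $\spr M_{L_i}>\lambda$ for
$m=m_i$. By continuity, this inequality persists for all viscosities
\eqref{eq:contrast} within some $L^1$ distance $\delta_i>0$ of $\mu^{(i)}$. We
choose each cube so small that $\kappa|G_i|\le2^{-i}\min_{i'<i}\delta_{i'}$. The
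limit of the $\mu^{(i)}$ then has the required property for every $m_i$.
\end{proof}

\section{Conclusions and Outlook}\label{sec:concl}

For the Galerkin W-cycle with symmetric inexact Uzawa smoothing, the classical
convergence theorem holds in the energy norm exactly when the viscosity has no
microstructure in the sense of \eqref{eq:omega}. Neither convexity of the domain
nor alignment of interfaces with the meshes is needed. With microstructure, the
iteration may diverge for arbitrarily many smoothing steps, even if the
coarse-grid problem is solved exactly and the coarse mesh resolves the viscosity.

Several questions remain. Theorem~\ref{thm:conv} characterizes contraction
numbers that tend to zero. For $\omega(\mu)>\omega_*$, it does not decide whether
they stay below one. The contrast in Theorem~\ref{thm:div} is not explicit, and
the theorem makes no statement about small $m$, two dimensions, or $k\ge3$. It
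would also be useful to know whether a local increase of the coarse viscosities,
guided by cell problems such as \eqref{eq:cell}, restores convergence for all
bounded viscosities.

\section*{Appendix}
\appendix

\section{Two Auxiliary Estimates}

\begin{proof}[Proof of Lemma~\ref{lem:right}]
As in \cite{MSW}, we start from the Bogovski\u\i\ operator. On a bounded
Lipschitz domain, it assigns linearly to each $g\in Q$ a field $w\in V$ with
$\div w=g$, $\|\nabla w\|\lesssim\|g\|$, and
$\|w\|\lesssim\|g\|_{(H^1\cap Q)^*}$; see \cite[Section 3.1]{MSW}. Let
$g\in Q_\ell$, and let $w_0$ be the $L^2$ projection of $w$ onto $V_\ell$. Then
$|b(w-w_0,q)|\le\|w-w_0\|\|\nabla q\|$. By the second condition in
\eqref{eq:infsup}, the solution $w_1\in V_\ell$ of
$\div_\ell w_1=\div_\ell(w-w_0)$ with the smallest $L^2$ norm satisfies
\[
 \|w_1\|\lesssim\|w-w_0\|\lesssim\min(\|w\|,h\|\nabla w\|).
\]
We set $\Phi g=w_0+w_1$. The $L^2$ bound is immediate. The $H^1$ bound follows
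from the stability of the projection and an inverse inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:meyers}]
The argument localizes an estimate of Meyers type \cite{Mey}. Let $\nu$ be the
viscosity. For $3/2\le q\le3$, the Stokes operator maps
$W_0^{1,q}(\Omega)^d\times L_0^q(\Omega)$ boundedly into the dual of the
corresponding space with the conjugate exponent $q'$. Both families are complex
interpolation scales, and the operator is invertible for $q=2$. By
\v Sne\u\i berg's theorem, an operator that is bounded between two such scales
and invertible at an interior index is invertible at nearby indices. The size of
the neighborhood and the norms of the inverses are controlled by the given
bounds; see \cite[Theorem A.1]{ABES}. We thus obtain $q\in(2,3)$ and a bound for
the inverse that depend only on $\Omega$ and $\kappa$. Define $r$ by
$1/r=1/2-1/q$, and put $\theta=h_j^{-d/r}$.

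For $\sigma\in\cT_j$, take a ball $D\supset\sigma$ of radius $\sim h_j$ and
$\chi\in C_c^\infty(D)$ with $\chi=1$ on $\sigma$ and
$|\chi|+h_j|\nabla\chi|\lesssim1$. We extend $u$, $p$, and $f$ by zero. Let
$\bar u$ be the mean of $u$ over $D$ if $D\subset\Omega$, and let $\bar u=0$
otherwise. In the latter case, $u$ vanishes on a fixed portion of $2D$. The
inequalities of Sobolev and Poincar\'e give
\begin{equation}\label{eq:sob}
 \|u-\bar u\|_{L^q(D)}\lesssim h_j\theta\|\nabla u\|_{L^2(2D)},\qquad
 \|v\|_{L^2(D)}\lesssim h_j\theta\|\nabla v\|_{L^{q'}(\Omega)}
\end{equation}
for all $v\in W_0^{1,q'}(\Omega)^d$. Up to a constant in the pressure, the pair
$(\chi(u-\bar u),\chi p)$ solves a Stokes problem with the divergence
$\nabla\chi\cdot(u-\bar u)$ and the force
\[
 v\mapsto\int\chi f\cdot v+\nu\,\big(\nabla\chi\odot(u-\bar u)\big):\eps(v)
 -\nu\,\eps(u):(\nabla\chi\odot v)+p\,\nabla\chi\cdot v .
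\]
The $L^q$ estimate, uniqueness in $V\times Q$, and \eqref{eq:sob} yield
\[
 \|\nabla u\|_{L^q(\sigma)}\lesssim\theta\,
 \big(\|\nabla u\|_{L^2(2D)}+\|p\|_{L^2(D)}+h_j\|f\|_{L^2(D)}\big).
\]
We apply H\"older's inequality on $\sigma$ and note that
$\theta\|w\|_{L^r(\sigma)}\sim(\avg_\sigma|w|^r)^{1/r}$. The balls $2D$ have
bounded overlap, and $\|(u,p)\|_E\lesssim\|f\|_{-1}$. Summing the squares over
all $\sigma\in\cT_j$ completes the proof.
\end{proof}

\end{document}
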